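# A SHORT CONVERGENCE PROOF FOR BACKWARD STEP CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potschka proved that a Newton-type method in $\mathbb{R}^n$, damped by backward step control with a sufficiently small tolerance, converges to the end point of the generalized Newton path if that path consists of regular points. We give a short, self-contained proof. It rests on the observation that the step size rule bounds the defect of the Euler polygon, however long the steps are. Only three of the five original assumptions are needed: a compact level set, the $\kappa$-condition, and a Lipschitz continuous Newton-type field. Adding the original $\gamma$-condition, we also prove the accompanying a-priori residual estimate for iterates that stay regular, at every index of its original range except the last. An example shows that the original estimate can fail at that index.

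**Key words.** Newton-type methods, backward step control, Newton path, defect

**AMS subject classifications.** 65H10, 65H20, 65L05

## 1. Introduction.

Let $F : D \to \mathbb{R}^n$ be a $C^1$ map on an open set $D \subset \mathbb{R}^n$, let $J$ be its Jacobian, and let $M : D \to \mathbb{R}^{n\times n}$ be a continuous approximation of $J^{-1}$. To solve $F(x)=0$, a damped Newton-type method computes

$$x_{k+1} = x_k - t_k f(x_k), \qquad f(x) := M(x)F(x). \tag{1.1}$$

Backward step control, introduced by Potschka [7], fixes a tolerance $H>0$, sets $g(x,t) := f(x-tf(x)) - f(x)$, and selects

$$t_k := \min\bigl(\{t\in[0,1] \mid t\,\|g(x_k,t)\| = H\}\cup\{1\}\bigr) > 0. \tag{BSC}$$

Iteration (1.1) is the explicit Euler method for

$$\dot x^0(s) = -f(x^0(s)), \qquad x^0(0)=x_0. \tag{1.2}$$

A solution of (1.2), taken on its maximal forward interval, is called a *generalized Newton path*. The main theorem of [7] gives conditions under which, for small $H$, the iterates and the path have the same limit.

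The norm $\|\cdot\|$ comes from an arbitrary inner product $\langle\cdot,\cdot\rangle$ on $\mathbb{R}^n$. Matrices carry the induced norm, and $\mathrm{I}_n$ is the identity. A dot denotes the right derivative of a curve.

## 2. Contributions.

Theorem 8.1 contains the convergence theorem [7, Theorem 8.6] and the transition to full steps. Its proof needs three short lemmas and one application of Gronwall's inequality. It uses no upper bound on the step sizes other than $t_k\le1$, no discrete descent theorem, and no Newton path other than $x^0$. As a result, assumptions A3 and A5 of [7] drop out.

Theorem 8.2 treats the companion result [7, Theorem 8.4], which makes no hypothesis on the path. Here we use A5 but not A3. The a-priori estimate as stated in [7] can fail at its last admissible index, and we prove it at all the others.

## 3. Summary.

Section 4 reviews earlier work. Sections 5, 6, and 7 each supply one lemma, concerning the path, a neighborhood of its end point, and a single step. The theorems follow in Section 8, and two examples in Section 9.

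## 4. Existing approaches.

Root finding by differential equations goes back to Davidenko [2]. Amrein and Wihler [1] use step size control with the aim of keeping Newton iterates in one basin of the flow. Their rule differs from (BSC), and their theorem concerns convergence of the residuals.

For (BSC), the proof of [7, Theorem 8.6] draws on fourteen earlier numbered results. It first develops a descent theory for (1.1). It then starts a new Newton path at every iterate and sums the distances between consecutive paths. An upper step size bound from A5 controls each term, and a lower bound controls the number of terms. Isolation of the zero and a level set argument identify the limit. The extension to infinite dimensions in [8, Theorem 3] keeps this plan, together with versions of A3 and A5. We consider only the finite-dimensional setting of [7].

Our tools are classical. Estimating the error of an approximate solution by its defect is the "fundamental lemma" of [4, Section I.10]. Enright [3] proposed controlling the defect directly. Closest to our viewpoint are Higham and Stuart [5], who obtain an interpolant with small defect under the assumption that local error control is successful. What we add is inequality (7.2), by which (BSC) and a Lipschitz condition alone give such a bound.

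Lemma 5.1 repeats the argument of [7, Section 5], and Lemma 6.1 is a damped form of Ostrowski's point-of-attraction argument [6, Chapter 10]. The proof of Theorem 8.2 condenses the descent argument of [7, 8] and adds a treatment of the full steps.

## 5. The infinitesimal Newton-type method.

We adopt the setting of [7]. For a fixed $\bar\varepsilon>0$, the sets of regular and singular points are

$$\mathcal{R} := \{x\in D \mid \|x-y\|>\bar\varepsilon \text{ whenever } y \in D,\ \det J(y)=0\}, \qquad \mathcal{S} := D\setminus\mathcal{R}.$$

Let $x_0\in\mathcal{R}$ with $F(x_0)\ne0$, and put $T:=\frac12\|F\|^2$. Let $K$, written $\mathcal{T}(x_0)$ in [7], be the path component of $x_0$ in $\{x\in D\mid T(x)\le T(x_0)\}$. The trial points $x-tf(x)$ with $x\in K$ and $t\in[0,1]$ are understood to lie in $D$, so that (BSC) is defined. This is implicit in [7], whose assumptions are as follows.

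- **A1.** $K$ is compact.
- **A2** ($\kappa$-condition). For some $\kappa<1$, we have $\|\mathrm{I}_n-J(x)M(x)\|\le\kappa$ on $\mathcal{R}\cap K$.
- **A3** (not used here). For some $\omega<\infty$, we have $\|[J(x)-J(x-tf(x))]M(x)\|\le\omega t\|f(x)\|$ for $x\in K$ and $t\in[0,1]$.
- **A4.** $f$ is Lipschitz continuous on $K$ with a constant $L>0$.
- **A5** ($\gamma$-condition). For each $\Delta>0$ there are $\gamma,t_\gamma>0$ such that $\|g(x,t)\|\ge\gamma t$ whenever $t\in[0,t_\gamma]$, $x\in\mathcal{R}\cap K$, and $\|f(x)\|\ge\Delta$.

Under A1 and A2 we define the positive constants

$$\mu:=(1-\kappa)/4,\qquad \overline M:=\max_K\|M\|,\qquad \bar f:=\overline M\,\|F(x_0)\|.$$

Thus $\|f(x)\|\le\overline M\|F(x)\|\le\bar f$ on $K$.

Since the assumptions apply only on $K$, we need a way to keep curves there. Consider the open set

$$W:=\{(y,v)\in D\times\mathbb{R}^n \mid T(y)<T(x_0)\ \text{ or }\ \langle F(y),J(y)v\rangle<0\}.$$

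It has the following property.

**(W)** *A continuous curve $y$ with $y(s)\in K$ and $(y(s),\dot y(s))\in W$ remains in $K$ for some time after $s$.*

Indeed, $\langle F(y),J(y)\dot y\rangle$ is the right derivative of $T\circ y$. Either alternative therefore gives $T\circ y\le T(x_0)$ just after $s$, and $K$ is a path component.

**Lemma 5.1.** *Let A1 and A2 hold, and let the generalized Newton path $x^0$ lie in $\mathcal{R}$. Then it exists for all $s\ge0$, with $x^0(s)\in K$ and $(x^0(s),\dot x^0(s))\in W$. It converges to a point $x_0^*\in K$ satisfying*

$$F(x_0^*)=0,\qquad \|\mathrm{I}_n-J(x_0^*)M(x_0^*)\|\le\kappa. \tag{5.1}$$

*Proof.* For $y\in\mathcal{R}\cap K$, A2 and the Cauchy–Schwarz inequality give

$$\langle F(y),-J(y)f(y)\rangle\le-(1-\kappa)\|F(y)\|^2. \tag{5.2}$$

Hence $(y,-f(y))\in W$, by the first alternative if $F(y)=0$ and by the second otherwise. As $K$ is closed, (W) shows that $x^0$ never leaves $K$. A maximal solution that stays in a compact subset of $D$ exists for all $s\geq 0$.

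By (5.2), $\frac{\mathrm{d}}{\mathrm{d}s}T(x^0)\le-2(1-\kappa)T(x^0)$. So $\|F(x^0)\|$ decays exponentially, and $\|\dot x^0\|\le\overline M\|F(x^0)\|$ is integrable. The limit therefore exists, and (5.1) follows by continuity. $\square$

Under A4 there is at most one such path. We do not require $x_0^*\in\mathcal{R}$.

## 6. Local convergence.

Near $x_0^*$, every step size reduces the error in a suitable norm.

**Lemma 6.1.** *Under the assumptions of Lemma 5.1, $|v|_*:=\|J(x_0^*)v\|$ is a norm. For all sufficiently small $\rho>0$, the ball $E:=\{y \mid |y-x_0^*|_*<\rho\}$ lies in $K$, and*

$$|y-tf(y)-x_0^*|_*\le(1-2\mu t)\,|y-x_0^*|_*\qquad\text{for all } y\in E,\ t\in[0,1].$$

*Proof.* Write $J_*=J(x_0^*)$ and $M_*=M(x_0^*)$. By (5.1), $J_*M_*$ is invertible, and hence so is $J_*$. For small $\rho$ we have $E\subset D$ and $T<T(x_0)$ on $E$. Since $E$ is convex and contains $x_0^*\in K$, it lies in $K$.

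Put $w=J_*(y-x_0^*)$. Then $F(y)=w+o(\|w\|)$, so $f(y)=M_*w+o(\|w\|)$ and

$$J_*(y-tf(y)-x_0^*)=(1-t)w+t\bigl[(\mathrm{I}_n-J_*M_*)w+o(\|w\|)\bigr].$$

The bracket does not depend on $t$. For small $\rho$ its norm is at most $(\kappa+2\mu)\|w\|=(1-2\mu)\|w\|$. $\square$

## 7. Geometric interpretation.

Let $s_k:=t_0+\dots+t_{k-1}$, with $s_0=0$. As long as $x_k\in K$, we join the iterates by the Euler polygon

$$p(s_k+t):=x_k-tf(x_k),\qquad 0\le t\le t_k.$$

Its defect in (1.2) is exactly the quantity that (BSC) monitors:

$$\dot p(s)+f(p(s))=g(x_k,s-s_k)\qquad\text{for } s_k\le s<s_{k+1}. \tag{7.1}$$

The Lipschitz condition makes the defect small early in a step, and (BSC) makes it small later on. Multiplying the two bounds covers the whole step.

**Lemma 7.1.** *Let A4 hold, let $x_k\in K$, and let $t_k$ be given by (BSC). If $t\in[0,t_k]$ and $x_k-tf(x_k)\in K$, then*

$$\|g(x_k,t)\|^2\le LH\|f(x_k)\|. \tag{7.2}$$

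*If $x_{k+1}\in K$, then*

$$t_k=1\qquad\text{or}\qquad H\le Lt_k^2\|f(x_k)\|. \tag{7.3}$$

*Proof.* By continuity and the minimality of $t_k$, we have $t\|g(x_k,t)\|\le H$ on $[0,t_k]$, with equality at $t_k$ if $t_k<1$. By A4, $\|g(x_k,t)\|\le Lt\|f(x_k)\|$. Multiplying the latter inequality by $\|g(x_k,t)\|$ gives (7.2). Multiplying it by $t$ and setting $t=t_k$ gives (7.3). $\square$

Since $\|f\|\le\bar f$ on $K$, it follows that while $p$ stays in $K$, its defect and its completed steps satisfy

$$\|\dot p+f(p)\|\le\delta:=\sqrt{L\bar fH},\qquad t_k\ge\tau:=\min\Bigl(1,\sqrt{H/(L\bar f)}\Bigr). \tag{7.4}$$

## 8. Backward step control.

We can now prove the main theorem.

**Theorem 8.1.** *Let A1, A2, and A4 hold, let the generalized Newton path $x^0$ lie in $\mathcal{R}$, and let $\varepsilon>0$. Then there is an $\overline H>0$ such that, for every $H\in(0,\overline H]$, iteration (1.1) with (BSC) converges to $x_0^*$. All iterates lie in $K$ and within distance $\varepsilon$ of the path, and $t_k=1$ for all large $k$.*

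*Proof.* Take a ball $E$ from Lemma 6.1 with $\|\cdot\|$-diameter less than $\varepsilon$, and choose $\bar s\ge1$ with $x^0([\bar s-1,\bar s])\subset E$. The sets $W$ and $E$ are open. By Lemma 5.1 and compactness of $[0,\bar s]$, there is an $\eta\in(0,\varepsilon)$ such that for all $s\in[0,\bar s]$,

$$\|y-x^0(s)\|\le\eta,\quad \|v-\dot x^0(s)\|\le L\eta
\quad\Longrightarrow\quad
\begin{cases}(y,v)\in W,\\ y\in E\ \text{ if } s\ge\bar s-1.\end{cases} \tag{8.1}$$

Put $\overline H:=L\eta^2e^{-2L\bar s}/\bar f$ and let $H\le\overline H$, so that $\delta e^{L\bar s}\le L\eta$.

*The polygon reaches $E$.* Let $\sigma$ be the supremum of all $s\in[0,\bar s]$ such that $p$ is defined and lies in $K$ on $[0,s]$. By (7.4), only finitely many steps are completed before time $\sigma$. As $K$ is closed, $p([0,\sigma])\subset K$, and so $p$ is also defined beyond $\sigma$. On $[0,\sigma]$, (7.4) and A4 give

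$$\|\dot p-\dot x^0\|\le\delta+L\|p-x^0\|=:u.$$

Since $p(0)=x^0(0)$, integration yields $u(s)\le\delta+L\int_0^su$. By Gronwall's inequality, $u(s)\le\delta e^{Ls}\le L\eta$. Thus $(p(s),\dot p(s))$ satisfies the premise of (8.1) for all $s\in[0,\sigma]$.

By (W), $p$ stays in $K$ beyond $\sigma$, which forces $\sigma=\bar s$. Because $t_k\le1$, some node $s_N$ lies in $[\bar s-1,\bar s]$, and (8.1) gives $x_N\in E$.

*The iterates converge in $E$.* By Lemma 6.1, all later iterates stay in $E\subset K$. Hence $t_k\ge\tau$ and

$$|x_k-x_0^*|_*\le(1-2\mu\tau)^{k-N}|x_N-x_0^*|_*\to0.$$

In particular $f(x_k)\to0$, so (7.3) gives $t_k=1$ for large $k$. Finally, $x_k$ is within $\eta$ of $x^0(s_k)$ for $k\le N$, and within $\varepsilon$ of $x^0(\bar s)\in E$ for $k>N$. $\square$

The second theorem makes no assumption on the path. Of the preceding results it uses only Lemma 7.1.

**Theorem 8.2.** *Let A1, A2, A4, and A5 hold, and put $c:=(1-\kappa)/(8\sqrt{L\overline M})$. Then there is an $\overline H>0$ such that, for every $H\in(0,\overline H]$, exactly one of the following holds for iteration (1.1) with (BSC).*

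*i) All iterates lie in $\mathcal{R}\cap K$. They converge to a zero of $F$, we have $t_k=1$ for all large $k$, and*

$$\sqrt{\|F(x_k)\|}\le\sqrt{\|F(x_0)\|}-kc\sqrt H\qquad\text{for all } k\le\sqrt{\|F(x_0)\|/(c^2H)}-1. \tag{8.2}$$

*For all larger $k$ we have $\|F(x_k)\|\le c^2H$.*

*ii) Some iterate lies in $\mathcal{S}\cap K$, and all earlier ones lie in $\mathcal{R}\cap K$.*

*Proof. Descent.* Since $J$ is uniformly continuous on a compact neighborhood of $K$ in $D$, there is an $\eta>0$ with

$$\|F(x+v)-F(x)-J(x)v\|\le(2\mu/\overline M)\|v\|\qquad\text{for } x\in K,\ \|v\|\le\eta. \tag{8.3}$$

Apply A5 with $\Delta=\eta$, put $\bar t:=\min(t_\gamma,\eta/\bar f)$, and take $\overline H<\gamma\bar t^{\,2}$.

Let $x_k\in\mathcal{R}\cap K$. Then $t_k\|f(x_k)\|\le\eta$, for otherwise $\|f(x_k)\|>\eta$ and $t_k>\bar t$, which would give $H\ge\bar t\,\|g(x_k,\bar t)\|\ge\gamma\bar t^{\,2}$. We may therefore combine (8.3) with A2 and the identity $F-tJf=(1-t)F+t(\mathrm{I}_n-JM)F$. For $t\in[0,t_k]$ this yields

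$$\|F(x_k-tf(x_k))\|\le(1-t+\kappa t+2\mu t)\|F(x_k)\|=(1-2\mu t)\|F(x_k)\|. \tag{8.4}$$

So the segment from $x_k$ to $x_{k+1}$ lies in $K$. By induction, either ii) holds or all iterates lie in $\mathcal{R}\cap K$.

Assume the latter. Since $t_k\ge\tau$, the residuals decay geometrically, and the lengths $\|x_{k+1}-x_k\|\le\overline M\|F(x_k)\|$ are summable. Hence $(x_k)$ converges to a zero of $F$, and (7.3) gives $t_k=1$ for large $k$.

*The estimate.* Put $b_k:=\sqrt{\|F(x_k)\|}$, $h:=\sqrt{H/(L\overline M)}$, and $d:=c\sqrt H=\mu h/2$. By (8.4) and (7.3),

$$b_{k+1}\le(1-\mu t_k)b_k\le b_k-\mu\min(b_k,h).$$

Thus a step with $b_j\ge h$ lowers $b_j$ by at least $2d$, and any other step multiplies it by at most $1-\mu$. Fix an integer $m$ with $(1-\mu)^m\le\mu/2$, and decrease $\overline H$ so that $md+h\le b_0/2$.

It remains to show $b_k\le\max(b_0-kd,\,d)$. This is clear if $b_k\le d$. If $b_k\ge h$, then $b_k\le b_0-2kd$. If $d<b_k<h$, then fewer than $m$ of the first $k$ steps started below $h$, because $(1-\mu)^mh\le d$. Consequently $2(k-m)d\le b_0$, and

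$$b_0-kd\ge b_0/2-md\ge h>b_k.\qquad\square$$

If, in addition, the path has positive distance from $\mathcal{S}$, then Theorem 8.1 excludes case ii) for small $H$, and the conclusions of both theorems hold together.

## 9. Examples.

In both examples $D=\mathbb{R}$ and $F(x)=x$, so that $\mathcal{R}=\mathbb{R}$.

**9.1. The steps need not become small.** Let $M(x)=1/\max(1,|x|)$ and $x_0=2$. Then A1, A2, and A4 hold with $K=[-2,2]$, $\kappa=1/2$, and $L=1$, so Theorem 8.1 applies. However, $g(x_0,t)=0$ on $[0,1]$. Thus A5 fails, and $t_0=1$ for every $H$. The upper step size bound used in [7, 8] is unavailable here.

**9.2. The last index in the a-priori estimate.** In [7, Theorem 8.4], inequality (8.2) is asserted for some $c>0$ independent of $H$ and all $k\le\sqrt{\|F(x_0)\|/(c^2H)}$. This is one index more than in (8.2).

Let $M=1/2$ and $x_0=1$. Then A1–A5 hold with $K=[-1,1]$, $\kappa=L=1/2$, $\omega=0$, and $\gamma=\Delta/2$. The iterates $x_{k+1}=(1-t_k/2)x_k$ are all positive. Given any $c,\overline H>0$, choose $k$ so large that $H:=(ck)^{-2}\le\overline H$. This $k$ lies in the larger range, and the inequality would give $x_k=0$.

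So no choice of constants makes the estimate valid on the larger range. The proof in [7] applies the lower bound for damped steps to full steps as well. The later version [8, Theorem 3] restricts the estimate to the initial run of damped steps.

## 10. Conclusions.

For a Lipschitz continuous field on a compact level set, backward step control keeps the defect of the Euler polygon of order $\sqrt H$ while the polygon stays in that set. If the $\kappa$-condition holds and the generalized Newton path is regular, then for small $H$ this bound carries the polygon into a ball around $x_0^*$ in which every step reduces the error. Convergence to $x_0^*$ therefore needs neither A3 nor A5. We used A5 only for Theorem 8.2, and A3 nowhere.

## REFERENCES

[1] M. Amrein and T.P. Wihler. An adaptive Newton-method based on a dynamical systems approach. *Commun. Nonlinear Sci. Numer. Simul.*, 19(9):2958–2973, 2014.

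[2] D.F. Davidenko. On a new method of numerical solution of systems of nonlinear equations. *Doklady Akad. Nauk SSSR (N.S.)*, 88:601–602, 1953.

[3] W.H. Enright. A new error-control for initial value solvers. *Appl. Math. Comput.*, 31:288–301, 1989.

[4] E. Hairer, S.P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems.* Springer, Berlin, second edition, 1993.

[5] D.J. Higham and A.M. Stuart. Analysis of the dynamics of local error control via a piecewise continuous residual. *BIT*, 38(1):44–57, 1998.

[6] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[7] A. Potschka. Backward step control for global Newton-type methods. *SIAM J. Numer. Anal.*, 54(1):361–387, 2016.

[8] A. Potschka. Backward step control for Hilbert space problems. *Numer. Algorithms*, 81(1):151–180, 2019. arXiv:1608.01863.
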